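# The Price of Source Anonymity in Random Walk Learning on Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the learning protocol of Egger, Lage, Bitar and Wachter-Zeh, a user updates a model, encrypts it for a randomly chosen user, and releases it on a random walk. The receiver should be unable to tell who made the update. This was analyzed on random regular graphs under simplifying assumptions. We determine the trade-off between anonymity and latency on every connected graph. With $N$ nodes, average degree $\bar d$ and Laplacian eigenvalues $\lambda_i$, hiding the source among $k$ users costs $\bar d\sum_{i>N/k}1/\lambda_i$ steps per update, up to a factor $1+o(1)$ in latency and a polylogarithmic factor in $k$. For Shannon entropy, the trade-off is given by the rate–distortion function of effective resistance, up to $O(\log\log N)$ bits. The converses cover adaptive schemes. The matching schemes withstand a receiver that knows all update times, all other updaters, and all visits to a small coalition. We prove that such timing information is worth $\Theta(\log\log N)$ bits on the worst graph. Finally, encrypting for a secret set of receivers reduces the latency on bounded-degree expanders from $\Theta(N)$ to the optimal $\Theta(\log N)$.

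## I. Introduction

In random walk learning, a single model travels through a network and is updated by the users it meets. A user who sees the model twice can learn about the updates made in between. Noise limits this leakage [2], but reduces accuracy.

Egger et al. [1] proposed to hide the author of an update. The updating user, called the source, encrypts the model for a destination, and the walk continues until it arrives there. The destination can still use timing: if the walk left it a moment ago, the source must be close. The design problem in [1] is to choose destinations so that the source stays hidden and the walk arrives soon.

For random regular graphs, [1] designs a distribution over distances. The analysis uses approximate hitting and return time laws and allows one return time as side information. The latency is examined numerically. This leaves open whether anonymity is possible on other networks, whether it survives a destination that remembers everything, and how much delay it requires. We answer these questions.

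1. **Timing reveals little on every graph.** The complete timing record of $c$ nodes multiplies the probability of guessing the source by at most $O(c^2\log^6N)$ (Theorem 2). No assumption on expansion, degrees or connectivity beyond connectedness is needed.
2. **The optimal latency has a formula.** It is a tail sum over the Laplacian spectrum (Theorem 3). For Shannon entropy there is a single-letter characterization (Theorem 4).
3. **A polylogarithmic loss is necessary.** On some trees, one return time defeats every attempt at perfect anonymity (Theorem 5).
4. **The linear delay comes from naming one destination.** With a secret set of recipients, a delay on the scale of the mixing time suffices (Theorem 6).

Random walks of encrypted messages were used earlier for anonymous communication [3], [4]. The closest work on general graphs is by Guerraoui et al. [5]. They show that differentially private source anonymity in gossip is impossible when the curious nodes can form a vertex cut, and they obtain a trade-off with dissemination time for specific protocols on dense expanders. We measure anonymity by guessing probability and entropy. These weaker notions turn out to be attainable on all graphs. Stopping times are used in [6] to hide the initial state of a Markov source. Our proofs use a hitting time estimate of Norris, Peres and Zhai [7], and Theorem 6 uses a stopping rule of Lovász and Winkler [8].

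## II. Model and Anonymity Notion

Let $\mathcal G$ be a connected simple graph with vertex set $\mathcal V$, $N\ge3$ nodes, $m$ edges and average degree $\bar d=2m/N$. Let $(X_t)$ be simple random walk on it. We write $\tau_A$ and $\tau_A^+$ for the first times $t\ge0$ and $t\ge1$ with $X_t\in A$. Logarithms are natural.

The updaters are $D_0=X_0,D_1,D_2,\dots$, and $T_0=0$. Round $g$ starts at time $T_{g-1}$, when the source $D_{g-1}$ chooses the destination $D_g$. It ends at
$$T_g=\min\{t\ge T_{g-1}:X_t=D_g\}.$$
We allow $D_g=D_{g-1}$. Such a round takes no time and has no anonymity.

A *scheme* chooses $D_g$ from the entire past and from auxiliary randomness that is independent of the future steps. It may publish auxiliary variables $\omega$. It is *oblivious* if $\omega$ and all $D_g$ can be drawn before the walk starts. It is *fair* if every $D_g$ is uniform on $\mathcal V$, so that all datasets have equal weight. Its *latency* is $\sup_g\mathbb E[T_g-T_{g-1}]$.

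All nodes follow the protocol. Encryption is ideal and key-private [9], so a ciphertext does not reveal its addressee to other nodes. As in [1], we study what the traffic reveals, and not what the decrypted model reveals.

Each node $j$ watches an arbitrary fixed set $C_j\ni j$ of at most $c$ nodes. This set can include accomplices. Including the neighbors of a node also reveals the links used at that node. The *record* of a round for a set $C$ consists of its duration and the times and places of all its visits to $C$, with time measured from the start of the round.

**Definition 1.** Fix $g\ge2$ and let $S=D_{g-1}$. The *full view* $V_g$ of the destination consists of

- $Z=(\omega,(D_{g'})_{g'\ne g-1})$, the public variables and all other updaters;
- $O$, the records for $C_{D_g}$ of all rounds, past and future;
- $S$ itself on the event $\mathcal E=\{D_{g-2}\in C_{D_g}\}$, since a watched node then chose the source.

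**Definition 2.** Let $P_{\rm guess}(S\mid Y)=\mathbb E\max_x\Pr(S=x\mid Y)$. A scheme is *$k$-anonymous* if $P_{\rm guess}(S\mid V_g)\le1/k$ for all $g\ge2$. The infimum of the latencies of fair $k$-anonymous schemes is $L^\star(k)$.

We also study the entropy $\mathrm H(S\mid V_g)$. Both measures use the true posterior of the source, in place of the windowed likelihoods of [1].

## III. Limits without Side Information

### A. On Hitting Times in General Graphs

Let $\Delta$ be the combinatorial Laplacian, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ and orthonormal eigenvectors $v_i$. Let $R$ be the effective resistance metric and $h(x,y)=\mathbb E_x\tau_y$. Tetali's formula [10] states that
$$h(x,y)=mR(x,y)+\phi(y)-\phi(x),\qquad \phi(x)=\tfrac12\sum_z\deg(z)R(x,z).\tag{1}$$
In particular, $h(x,y)\le2m\operatorname{dist}(x,y)<N^3$.

**Lemma 1.** For a fair scheme, the matrix $J(x,y)=N\Pr(D_{g-1}=x,D_g=y)$ is doubly stochastic, and
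$$\mathbb E[T_g-T_{g-1}]=m\,\mathbb E R(D_{g-1},D_g)=\bar d\sum_{i\ge2}\frac{1-v_i^{\mathsf T}Jv_i}{\lambda_i}.$$

### B. A Spectral Converse

For $0<k\le N$ and $s>0$, define
$$\Phi(k)=\bar d\sum_{i>\lceil N/k\rceil}\frac1{\lambda_i},\qquad Q_s=s(sI+\Delta)^{-1}=\int_0^\infty se^{-st}e^{-t\Delta}\,dt.$$
The matrix $Q_s$ is symmetric, positive and stochastic. It is known from the theory of random spanning forests [11], [12].

**Theorem 1.** Let $0<\varepsilon<1$. If a fair scheme has $P_{\rm guess}(S\mid D_g)\le1/k$ in some round, then its latency is at least $(1-\varepsilon)\Phi(\varepsilon k)$.

The attack behind this bound draws its guess from $Q_s(D_g,\cdot)$. The same matrix will give the matching scheme.

## IV. Source Anonymity under Side Information

### A. The Value of Timing

We use the following result [7, Theorem 1.2]. For a finite irreducible reversible chain with stationary law $\pi$, and for all states $x,y$ and $t\ge1$,
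$$\Pr\nolimits_x(\tau_y=t)\le\frac{2e\max\{1,\log(1/\pi(x))\}}{t}.\tag{2}$$
We first extend it to walks that must avoid a set. Let $\psi(p)=p\log(N/p)$, with $\psi(0)=0$.

**Lemma 2.** Let $a\in\mathcal V$ and $x\in A\subseteq\mathcal V$. Put $f(t)=\Pr_a(\tau_A^+=t,X_t=x)$ and $p=\sum_tf(t)$. Then $f(t)\le8e\,\psi(p)/t$.

The source affects two rounds: the one that leaves it and the one that reaches it. The latter may contain polynomially many observed visits, each of which carries evidence about the source. The next lemma bounds their combined value.

**Lemma 3.** Let $P_{x\to y}$ be the law of the record for $C$ of a round from $x$ to $y$. For $u,j\in C$,
$$\sum_o\max_xP_{x\to j}(o)=O(|C|\log^2N),\qquad\sum_o\max_xP_{u\to x}(o)=O(|C|\log^4N).$$

The logarithm of such a sum is the maximal leakage of the channel [13].

**Theorem 2.** There is an absolute constant $K\ge1$ such that the following holds with $\Lambda=Kc^2\log^6N$. For every oblivious scheme and almost every value $z$ of $Z$,
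$$P_{\rm guess}(S\mid O,Z=z)\le\Lambda\max_x\Pr(S=x\mid Z=z),\qquad \mathrm I(S;O\mid Z=z)\le\log\Lambda.$$

### B. Optimal Schemes

It remains to keep $S$ uncertain given $Z$. A Markov choice of destinations need not do so, because the previous and next updaters together may identify the source. We therefore make the updaters conditionally independent.

Let $Q$ be a symmetric stochastic matrix. The *anchor scheme* for $Q$ publishes a Markov chain $(W_g)$ with transition matrix $Q$ and uniform start. Given this chain, the $D_g$ are drawn independently and privately from $Q(W_g,\cdot)$. The scheme is fair and oblivious. It gives our main result.

**Theorem 3.** On every connected graph, for $0<\varepsilon<1$ and $1\le k\le\varepsilon N/(16\Lambda)$,
$$(1-\varepsilon)\,\Phi(\varepsilon k)\;\le\;L^\star(k)\;\le\;(1+\varepsilon)\,\Phi(16\Lambda k/\varepsilon).$$
The upper bound is attained by the anchor scheme for a suitable $Q_s$.

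The guessing probability averages over destinations, whereas [1] asks for a guarantee at each one. This can be had within a constant factor of the best latency. For $1\le k\le N$, let $\Psi(k)$ be the minimum of $\frac mN\sum_{x,y}J(x,y)R(x,y)$ over doubly stochastic $J$ with all entries at most $1/k$.

**Corollary 1.** A fair scheme with $\Pr(S=x\mid D_g=j)\le1/k$ for all $x,j$ has latency at least $\Psi(k)$. Conversely, some anchor scheme with latency at most $3\Psi(k)$ satisfies, for every $j$,
$$P_{\rm guess}(S\mid V_g,D_g=j)\le2\Lambda/k,\qquad\mathrm H(S\mid V_g,D_g=j)\ge\log k-\log(2\Lambda).$$
For $k=N$, independent uniform destinations achieve these guarantees with latency $\Phi(N)$.

For average Shannon entropy, no slack in latency is needed. Define
$$\alpha(L)=\max\{\mathrm H(X\mid Y):X,Y\text{ uniform on }\mathcal V,\ m\,\mathbb ER(X,Y)\le L\}.$$
Thus $\log N-\alpha(L)$ is the rate–distortion function for the distortion $mR$ with uniform output.

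**Theorem 4.** Let $L>0$. Every fair scheme with latency at most $L$ has $\mathrm H(S\mid D_g)\le\alpha(L)$. Some fair oblivious scheme with latency at most $L$ has, for all $g\ge2$,
$$\mathrm H(S\mid V_g)\ge\alpha(L)-3\log c-O(\log\log N).$$

### C. The Timing Loss Is Unavoidable

Without side information, uniform destinations hide the source perfectly. With it, the losses in Theorems 2 and 4 have the correct order in bits for polylogarithmic $c$. Let $\kappa_g$ be the time from the walk's previous visit to $D_g$ until $T_g$, or $\infty$ if there was none. This is the side information of [1].

**Theorem 5.** For infinitely many $N$ there is a tree of maximum degree three on which every fair scheme, whatever its latency, has the following properties. Each holds in at least one of any two consecutive rounds after the first.

1. $P_{\rm guess}(S\mid D_g,\kappa_g)=\Omega\big(\sqrt{\log N/\log\log N}\,/N\big)$.
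2. $\mathrm H(S\mid V_g)\le\log N-(\frac12-o(1))\log\log N$, even for $c=1$.

### D. Encrypting for Several Recipients

Since $\sum_i\lambda_i=2m$, the Cauchy–Schwarz inequality gives $\Phi(k)\ge(N-\lceil N/k\rceil)^2/N$ for $k\ge1$. Hence any anonymity $k\to\infty$ costs at least $(1-o(1))N$ steps per update on every graph.

A change of protocol avoids this barrier. The source encrypts the model for a secret set $B$, and the first member of $B$ to hold it becomes $D_g$. The header has one slot per node, containing either the session key or a dummy, encrypted for that node. A holder learns only whether it belongs to $B$. The walk is unchanged.

**Theorem 6.** On every connected graph, the recipient sets can be chosen so that the updaters are independent and uniform, the latency is at most $2\bar d\log(2N)/\lambda_2$, and, for $c=1$ and every $j$,
$$P_{\rm guess}(S\mid V_g,D_g=j)=O(\log^8N/N).$$

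On bounded-degree expanders this latency is $O(\log N)$, which is optimal. Indeed, with latency $L$ the source lies within distance $2L$ with probability at least $1/2$. If the maximum degree is $d$, it can then be guessed with probability at least $d^{-2L-1}/2$.

## V. Evaluation on Standard Networks

We apply Theorem 3 with polylogarithmic $c$, with $k\to\infty$ and $k=o(N/\Lambda)$, letting $\varepsilon\to0$ slowly.

*Random regular graphs.* For fixed degree $d\ge3$, the limiting spectrum [14] and the spectral gap [15] give $\Phi(N)\sim\frac{d-1}{d-2}N$ and $\Phi(k)=\Phi(N)-O(N/k)$ with high probability. Hence $L^\star(k)\sim\frac{d-1}{d-2}N$. In the setting of [1], hiding among a slowly growing number of users therefore costs asymptotically as much as choosing destinations uniformly.

*Two-dimensional torus.* Here $1/\lambda_i=\frac N{4\pi i}(1+O(i^{-1/2}+i/N))$, so $\Phi(k)=\frac N\pi\log k+O(N)$. If $\log k/\log\log N\to\infty$, then $L^\star(k)\sim\frac N\pi\log k$. Each nat of anonymity costs $N/\pi$ steps.

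*Cycle.* Here $\lambda_i=\Theta(i^2/N^2)$ and $\Phi(k)=\Theta(Nk)$. Hence $L^\star(k)$ equals $Nk$ up to polylogarithmic factors.

## VI. Conclusion

Source anonymity for an encrypted random walk is possible on every connected network, and the Laplacian spectrum determines its price. The guarantees are asymptotic and give no useful numbers for a few hundred nodes. We have not determined the best power of $\log N$ in $\Lambda$, which lies between $1/2$ and $6$. The sharp constant in Corollary 1 and the full trade-off for recipient sets also remain open.

## Appendix

### A. Proof of Lemma 1 and Theorem 1

The destination is fixed before the round starts, so the mean duration is $\mathbb E\,h(D_{g-1},D_g)$. By fairness, the $\phi$ terms of (1) cancel. Substituting $R(x,y)=\sum_{i\ge2}(v_i(x)-v_i(y))^2/\lambda_i$ proves Lemma 1.

Put $\beta_i=v_i^{\mathsf T}Jv_i$. Since $J$ is doubly stochastic, $\beta_i\le1=\beta_1$. Since $Q_s$ is stochastic,
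$$\sum_i\frac{s\beta_i}{s+\lambda_i}=\sum_{x,y}J(x,y)Q_s(y,x)\le\sum_y\max_xJ(x,y)\le\frac Nk.$$
Therefore
$$\sum_{i\ge2}\frac{1-\beta_i}{\lambda_i}\ge\sum_{i\ge1}\frac{1-\beta_i}{s+\lambda_i}\ge\sum_{i\ge1}\frac1{s+\lambda_i}-\frac N{ks}.$$
Let $r=\lceil N/(\varepsilon k)\rceil$. If $r\ge N$, then $\Phi(\varepsilon k)=0$. Otherwise take $s=\varepsilon\lambda_{r+1}/(1-\varepsilon)$. Each term with $i\le r$ is at least $\varepsilon/s$, so these terms sum to at least $N/(ks)$. Each term with $i>r$ is at least $(1-\varepsilon)/\lambda_i$. Lemma 1 completes the proof. ∎

### B. Proof of Lemma 2

Let $\eta(z)=\Pr_z(X_{\tau_A}=x)$, and give each edge $\{z,w\}$ the conductance $\eta(z)\eta(w)$. Fix $z\notin A$ with $\eta(z)>0$, and consider the reversible chain on its component.

The function $\eta$ is harmonic outside $A$. Hence, until it hits $x$, this chain is the walk conditioned on $X_{\tau_A}=x$. The total conductance at $z$ is $\deg(z)\eta(z)^2$, so its stationary probability is at least $\eta(z)^2/N^2$. By (2), for $t\ge1$,
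$$\Pr\nolimits_z(\tau_A=t,X_t=x)\le4e\,\psi(\eta(z))/t.$$
This also holds if $z\in A$ or $\eta(z)=0$, since the left side then vanishes.

Average over the neighbors $z$ of $a$. The average of $\eta$ is $p$ and $\psi$ is concave, so $f(t+1)\le4e\psi(p)/t\le8e\psi(p)/(t+1)$. Finally, $f(1)\le p\le\psi(p)$. ∎

### C. Proof of Lemma 3

Let $t_*=2N^4$. By Markov's inequality, the walk hits any given node within $2N^3$ steps with probability at least $1/2$. Thus a round lasts longer than $t_*$ with probability at most $2^{-N}$. Such records contribute at most $N2^{-N}\le1$ to either sum, and we discard them.

*First sum.* Given $(\tau_C,X_{\tau_C})$, the law of the rest of the record does not depend on $x$. By Lemma 2, the sum is at most
$$\sum_{a\in C}\sum_{t=0}^{t_*}\max_x\Pr\nolimits_x(\tau_a=t)\le|C|\Big(1+\sum_{t=1}^{t_*}\frac{8e\log N}t\Big)=O(|C|\log^2N).$$

*An inequality for geometric variables.* Consider at most $N$ geometric variables $G_x$ on $\{1,2,\dots\}$, with parameters $p_x>0$ and arbitrary dependence. We have $\Pr(p_xG_x>1+y)\le e^{-y}$, so a union bound gives $\mathbb E\max_xp_xG_x\le2+\log N$. For any discrete variable $Y$ and $n\ge1$, it follows that
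$$\sum_w\max_xp_x\Pr(Y=w,G_x\ge n)\le\mathbb E\max_xp_x\mathbf 1\{G_x\ge n\}\le\frac{2+\log N}n.\tag{3}$$

*Second sum.* The nodes $x\in C$ contribute at most $|C|$. For $x\notin C$, a record is a pair $(w,t)$. Here $w$ lists the visits to $C$ and ends with the $n$th visit to some $a\in C$, and $t$ is the remaining time until $x$ is hit. Fix $a$ and $n,t\le t_*$.

Let $f_x(t)=\Pr_a(\tau^+_{C\cup\{x\}}=t,X_t=x)$ and $p_x=\sum_tf_x(t)$, and ignore nodes with $p_x=0$. Run the walk from $u$ forever. Let $Y$ list its visits to $C$ up to the $n$th visit to $a$. Let $G_x$ be the index of the first visit to $a$ after which the walk hits $x$ before returning to $C$.

By the strong Markov property, $G_x$ is geometric with parameter $p_x$. If $x$ has not been hit by the $n$th visit to $a$, then $G_x\ge n$. Hence
$$P_{u\to x}(w,t)\le\Pr(Y=w,G_x\ge n)\,f_x(t).$$
Apply Lemma 2, the inequality $\psi(p)\le p\log(Nt_*)+1/t_*$, and (3). This gives
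$$\sum_w\max_{x\notin C}P_{u\to x}(w,t)\le\frac{8e}t\left(\frac{(2+\log N)\log(Nt_*)}n+\frac1{t_*}\right).$$
Summing over $a\in C$ and $n,t\le t_*$ gives $O(|C|\log^4N)$. ∎

### D. Proof of Theorem 2

Fix $Z=z$, which determines $u=D_{g-2}$ and $j=D_g$. Enlarge the watched set to $C=C_j\cup\{u\}$, which can only help the observer.

Given $Z=z$ and $S=x$, the records of different rounds are independent. Only the laws for rounds $g-1$ and $g$ depend on $x$. These two records are therefore a sufficient statistic, with channel
$$M(o,o'\mid x)=P_{u\to x}(o)P_{x\to j}(o').$$
By Lemma 3, $\sum_{o,o'}\max_xM(o,o'\mid x)\le\Lambda$ for a suitable $K$. Bounding each prior probability by the largest one gives the first claim.

Let $\nu$ be the probability law proportional to $\max_xM(\cdot\mid x)$. Then $M(\cdot\mid x)\le\Lambda\nu$. The mutual information is at most $\max_xD_{\rm KL}(M(\cdot\mid x)\Vert\nu)\le\log\Lambda$. ∎

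### E. Proof of Theorem 3 and Corollary 1

The lower bound of Theorem 3 follows from Theorem 1.

In an anchor scheme, the law of $S$ given $Z$ is $Q(W_{g-1},\cdot)$. Also, $\Pr(\mathcal E\mid\omega,D_g)\le c\max_xQ(W_{g-2},x)$. Theorem 2 shows that, conditionally on $\omega$ and $D_g$, the best guess succeeds with probability at most
$$\Lambda\max_xQ(W_{g-1},x)+c\max_xQ(W_{g-2},x).\tag{4}$$

Take $Q=Q_s$. For $x\ne w$ we have $(s+\deg x)Q(w,x)=\sum_{y\sim x}Q(w,y)$, so each row has its maximum on the diagonal. Since $c\le\Lambda$, the mean of (4) is at most $2\Lambda\operatorname{tr}(Q)/N$.

Put $k'=16\Lambda k/\varepsilon$ and $r=\lceil N/k'\rceil\le2N/k'<N$. Let $\Sigma=\sum_{i>r}1/\lambda_i$ and $s=3r/(\varepsilon\Sigma)$. Then
$$\operatorname{tr}Q=\sum_i\frac s{s+\lambda_i}\le r+s\Sigma\le\frac{4r}\varepsilon\le\frac N{2\Lambda k}.$$
Thus the scheme is $k$-anonymous.

Its matrix in Lemma 1 is $J=Q^3$. For $\lambda>0$,
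$$\frac{1-(s/(s+\lambda))^3}\lambda\le\min\Big\{\frac3s,\frac1\lambda\Big\}.$$
The latency is therefore at most $\bar d(3r/s+\Sigma)=(1+\varepsilon)\Phi(k')$. This proves Theorem 3.

The lower bound of Corollary 1 is Lemma 1. For the upper bound, take an optimal $J$ and let $Q=(J+J^{\mathsf T})/2$, which is also optimal. The triangle inequality along $D_{g-1},W_{g-1},W_g,D_g$ bounds the latency by $3\Psi(k)$. Expression (4) is always at most $2\Lambda/k$, and conditional entropy is at least $-\log P_{\rm guess}$. For $k=N$, all entries of $Q$ equal $1/N$, and Lemma 1 gives latency $\Phi(N)$. ∎

### F. Proof of Theorem 4

The converse follows from Lemma 1. The construction uses the following fact.

**Lemma 4.** Let $\mu$ be a positive probability law on the vertices of a graph with independence number at most $q$. There is a symmetric coupling of $\mu$ with itself that is supported on equal or adjacent pairs and has mutual information at most $\log q$.

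*Proof.* Let $B$ be the adjacency matrix plus the identity. We use matrix scaling. Maximize $\sum_y\mu_y\log z_y$ over $z\ge0$ with $z^{\mathsf T}Bz=1$. This set is compact, and a maximizer is positive. The Lagrange conditions give $z_y(Bz)_y=\mu_y$, so $z_yB_{yy'}z_{y'}$ is a symmetric coupling.

Its mutual information is $2\sum_y\mu_y\log(z_y/\mu_y)\le2\log\sum_yz_y$, by Jensen's inequality. The Motzkin–Straus inequality [16] states that $z^{\mathsf T}Bz\ge(\sum_yz_y)^2/q$. The claim follows. ∎

*Step 1: Clusters.* Let $(W,Y)$ attain $\alpha(L)$. Both marginals are uniform, so $\mathrm H(Y\mid W)=\alpha(L)$. Let $q=\lceil\log N\rceil+5$, and define the label $A=(W,a_1,a_2,a_3)$ by
$$a_1=\Big\lfloor\frac{q\,h(W,Y)}L\Big\rfloor,\qquad a_2=\Big\lfloor\frac{q\,h(Y,W)}L\Big\rfloor,\qquad a_3=\lfloor-\log P_{Y|W}(Y\mid W)\rfloor.$$
Each $a_i$ is a nonnegative integer with mean at most $q$, so its entropy is at most $1+\log(q+1)$. Hence
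$$\mathrm H(Y\mid A)\ge\alpha(L)-O(\log q).\tag{5}$$
Let $\mu_A$ be the law of $Y$ given $A$, with support $\mathcal V_A$. Its positive values differ by a factor of at most $e$, so $\mathrm H(\mu_A)\ge\log|\mathcal V_A|-1$.

*Step 2: Cheap moves within a cluster.* Take any $q+1$ distinct nodes of $\mathcal V_A$ and start a walk at $W$. One of them, say $y'$, is hit first with probability at most $1/(q+1)$. By the strong Markov property, as in Matthews' method [17], another of these nodes $y$ satisfies
$$h(y,y')\le(1+1/q)\,h(W,y').$$
By (1), $\phi(y)-\phi(W)=(h(W,y)-h(y,W))/2$. Thus $\phi$ varies by at most $L/q$ on $\mathcal V_A$, and
$$mR(y,y')\le\theta_A:=(1+1/q)(a_1+1)L/q+L/q.$$
The graph on $\mathcal V_A$ joining pairs with $mR\le\theta_A$ therefore has independence number at most $q$. Let $\gamma_A$ be the coupling of $\mu_A$ from Lemma 4. Note that $\mathbb E\theta_A\le(1+4/q)L$.

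*Step 3: The scheme.* Draw $(A_0,D_0)$ with the law of $(A,Y)$. In each round, independently choose one of three moves.

- With probability $1-5/q$, make a *cluster move*: keep the label and draw $D_g$ from $\gamma_{A_{g-1}}(\cdot\mid D_{g-1})$.
- With probability $1/q$, draw $D_g$ from $P_{Y|W}(\cdot\mid D_{g-1})$, and then draw $A_g$ afresh from $P_{A|Y}(\cdot\mid D_g)$.
- With probability $4/q$, keep both the label and the updater.

The move types and labels are public. Each move preserves the law of $(A,Y)$, so the scheme is fair. Its latency is at most $(1-5/q)(1+4/q)L+L/q\le L$.

*Step 4: Entropy.* Let $\mathcal F$ be the event that rounds $g-1$ and $g$ are cluster moves. It has probability at least $1-10/q$ and is independent of $(A_{g-2},D_{g-2})$.

Condition on $\mathcal F$ and on the common label $A$. Then $(U,S,D)=(D_{g-2},D_{g-1},D_g)$ is a stationary Markov chain with pair law $\gamma_A$. Given $(U,D)$, the source is independent of the rest of $Z$, and
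$$\mathrm H(S\mid U,D)\ge\mathrm H(U,S,D)-2\mathrm H(\mu_A)\ge\mathrm H(\mu_A)-2\log q.\tag{6}$$
Let $p$ be the probability of $\mathcal E$ under the same conditioning. Data processing and Fano's inequality give
$$\log|\mathcal V_A|-1-\log q\le\mathrm H(U\mid D)\le\log(2c)+(1-p)\log|\mathcal V_A|.$$
So revealing $S$ on $\mathcal E$ costs at most $p\log|\mathcal V_A|\le1+\log(2cq)$.

Both $\mathcal E$ and $\mathcal F$ are determined by $Z$. Combining (5), (6) and Theorem 2,
$$\mathrm H(S\mid V_g)\ge\Pr(\mathcal F)\,\alpha(L)-\log c-O(\log q)-\log\Lambda.$$
Since $\alpha(L)\le q$, the first term is at least $\alpha(L)-10$. This proves the theorem. ∎

### G. Proof of Theorem 5

*The tree.* Let $n$ be large, $b=n^{10}$ and $M=b^{n+1}$. Start with a path $o_1,\dots,o_n$. From $o_i$, attach a path with $b^i$ edges, called leg $i$. Its other end $z_i$ is the root of a binary tree $B_i$ with $M$ nodes and depth at most $\log_2M<b$. Leg $i$ and $B_i$ form branch $i$.

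We have $nM\le N\le2nM$ and $\log N=\Theta(n\log n)$. A fraction at most $2/(nb)$ of the nodes lies outside the trees $B_i$. Let $I_g$ be the index of the branch containing $D_g$, and put $t_i=Mb^{i-1/2}$.

*Crossing a leg.* Let $i\ge2$, and let $u,v$ be the ends of leg $i$ in either order. There is a subtree with at least $M$ nodes that meets the leg only at $u$ and lies within distance $2b^{i-1}$ of $u$. For $u=z_i$, take $B_i$. For $u=o_i$, take $o_i$ together with branch $i-1$.

Erase all excursions outside this subtree and the leg. What remains is a simple random walk on their union, and it reaches $v$ no later. Let $h'$ denote its mean hitting times. Then $h'(u,v)\ge Mb^i$ and $\max_wh'(w,v)\le h'(u,v)+4Nb^{i-1}$. Its hitting time $\tau'$ from $u$ satisfies
$$h'(u,v)\le t_i+\Pr(\tau'>t_i)\max_wh'(w,v).$$
It follows that
$$\Pr\nolimits_u(\tau_v\le t_i)\le\frac{t_i+4Nb^{i-1}}{Mb^i}=O(n^{-5}).\tag{7}$$

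*What timing reveals.* Each of the following statements fails with probability $O(n^{-2})$, conditionally on the past and the chosen destination. They therefore apply to adaptive schemes.

(a) A round between $B_i$ and $B_{i'}$ with $i'<i$, in either direction, has duration in $[t_i,t_{i+1}/2)$. It must cross leg $i$, so (7) gives the lower bound. Its mean is $O(Nb^i)$, so Markov's inequality gives the upper bound.

(b) Consider a round from another branch to $B_i$, with $i\ge2$, and let $\sigma$ be its first visit to $o_i$. The round ends before time $\sigma+t_{i+1}/2$, again by Markov's inequality. Moreover, after $\sigma$ it visits every node of $B_1\cup\dots\cup B_{i-1}$. Indeed, hitting times among these nodes and $o_i$ are $O(Nb^{i-1})$. By Matthews' bound [17], the mean time to visit them all is $O(Nb^{i-1}\log N)$. This time exceeds $t_i$ with probability $O(n^{-2})$, and (7) applies to the crossing of leg $i$.

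Together, (a) and (b) show that, outside an event of probability $O(n^{-2})$,
$$I_{g-2}\ne I_{g-1}=i>I_g\quad\Longrightarrow\quad\kappa_g\in[t_i,t_{i+1}).\tag{8}$$

*Part 1.* Suppose that the guessing probability is at most $\gamma/N$ in both rounds $g-1$ and $g$. Necessarily $\gamma\ge1$, and we may assume $\gamma\le n/8$.

An estimate $\hat\imath$ of the source's branch yields a guess of the source, namely a uniform node of $B_{\hat\imath}$. So every such estimate based on the destination and its return time is correct with probability at most $\gamma/n+2/(nb)\le2\gamma/n$.

In particular, $\Pr(I_{g-2}=I_{g-1})\le2\gamma/n$, and $\xi=I_{g-1}-I_g$ takes each value with probability at most $2\gamma/n$. Hence $|\xi|>n/(16\gamma)$ with probability at least $1/2$. Fairness gives $\mathbb E\xi=0$, so
$$\Pr(\xi>0)\ge\frac{\mathbb E|\xi|}{2n}\ge\frac1{64\gamma}.$$
Now estimate the branch by the interval containing $\kappa_g$. By (8),
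$$\frac{2\gamma}n\ge\frac1{64\gamma}-\frac{2\gamma}n-O(n^{-2}).$$
Thus $\gamma=\Omega(\sqrt n)$, which proves Part 1.

*Part 2.* The full view supplies four candidates for $I_{g-1}$. They are $I_{g-2}$, $I_g$, and the indices of the intervals $[t_i,t_{i+1})$ containing the durations of rounds $g-1$ and $g$. By (a), up to probability $o(1)$, one of them is correct unless $I_{g-2}>I_{g-1}<I_g$.

Two consecutive indices cannot both be strict local minima. In one of any two consecutive rounds, the view therefore gives a list of at most $8M$ nodes that contains $S$ with probability at least $1/2-o(1)$. By Fano's inequality,
$$\mathrm H(S\mid V_g)\le\log(2N)-(\tfrac12-o(1))\log(n/8).$$
Finally, $\log n\sim\log\log N$. ∎

### H. Proof of Theorem 6

We use the chain rule of Lovász and Winkler [8]. For every start $u$ and target law, there is a law $\rho_u$ on a nested family of nonempty sets with two properties. For $B\sim\rho_u$, the node $X_{\tau_B}$ has the target law. Moreover, $\mathbb E\tau_B$ is minimal among all randomized stopping rules with this start and target. We take the uniform target and let each source $u$ draw $B\sim\rho_u$. With $D_0$ uniform, the updaters are independent and uniform.

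*Latency.* We compare with another stopping rule. Run the continuous-time chain with generator $-\Delta$, whose jump chain is the simple random walk, for time $t=\log(2N)/\lambda_2$. All entries of $e^{-t\Delta}$ are at least $1/N-e^{-t\lambda_2}=1/(2N)$. After moving from $x$ to $y$, stop with probability $1/(2Ne^{-t\Delta}(x,y))$, and otherwise repeat.

Each attempt succeeds with probability $1/2$, and the output is uniform from every start. From a uniform start, each attempt begins at a uniform node and makes $\bar dt$ jumps on average. The latency of the chain rule is therefore at most $2\bar dt$.

*Anonymity.* Condition on all updaters except $S$, and write $u=D_{g-2}$ and $j=D_g$. The event $u=j$ has probability $1/N$ given $j$, so assume $u\ne j$. Given all updaters, the rounds are independent. As in Appendix D, it suffices to bound the two sums of Lemma 3 for the watched set $\{j\}$.

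Conditioning a round on its endpoint multiplies probabilities by $N$. Hence durations above $t_*$ contribute at most $N^22^{-N}=O(1)$. The candidates $x\in\{u,j\}$ also contribute $O(1)$.

For distinct endpoints, Lemma 2 and concavity bound the conditional probability of duration $t$ by
$$8eN\psi(1/N)/t=16e\log N/t.$$
The record of round $g$ is determined by its duration, so its sum is $O(\log^2N)$. The same bound covers records of round $g-1$ with no visit to $j$.

Any other record of round $g-1$ has the form $(t_0,w,t)$. Here $t_0$ is the time of the first visit to $j$, the list $w$ contains $n-1$ return times, and $t$ is the remaining time. Only sets $B$ with $u,j\notin B$ contribute. For these, put
$$\beta_B=\Pr\nolimits_u(\tau_j<\tau_B),\qquad p_{B,x}=\Pr\nolimits_j(\tau_B<\tau_j^+,X_{\tau_B}=x),\qquad p_B=\sum_xp_{B,x}.$$
For any $y\in B$ we have $p_B\ge1/(\deg(j)R(j,y))\ge N^{-2}$. Given $B$, the probability of visiting $j$ and ending at $x$ is $\zeta_{B,x}=\beta_Bp_{B,x}/p_B$. Thus $\sum_B\rho_u(B)\zeta_{B,x}\le1/N$.

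Pairs with $\zeta_{B,x}<N^{-2}$ contribute at most $\sum_xN\cdot N^{-2}=1$. For all other pairs, $\beta_B$ and $p_{B,x}$ are at least $N^{-4}$. For a walk from $j$, let $Y$ list the first $n-1$ return times, and let $G_B$ index the first excursion that hits $B$. Apply Lemma 2 to the first and last parts of the round. Given $B$, the probability of the record $(t_0,w,t)$ with endpoint $x$ is at most
$$\frac{O(\log^2N)}{t_0t}\,\zeta_{B,x}\max_{B'}p_{B'}\Pr(Y=w,G_{B'}\ge n).$$
The maximum runs over the at most $N$ contributing sets of the nested family.

Averaging over $B$ and multiplying by $N$ removes the factor $\zeta_{B,x}$, which leaves a bound independent of $x$. Sum over $w$ using (3), and then over $t_0,n,t\le t_*$. The sum for round $g-1$ is $O(\log^6N)$. The product of the two sums is $O(\log^8N)$, and $S$ is uniform given the other updaters. ∎
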